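# Bipartite Ranking Regret through a Single Descent Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kotłowski, Dembczyński and Hüllermeier (2011) bounded the rank regret of a classifier by $3\sqrt2/2$ times the square root of its balanced exponential regret, and by $2$ times the square root of its balanced logistic regret. We give one short, self-contained proof of both bounds. Whenever some ranker beats the classifier by $\Delta$ in rank risk, an explicit change of the scores lowers the classification risk by at least $3\Delta^2/8$. The proof needs only symmetry and Taylor's theorem. It involves no conditional class probabilities, no formula for a Bayes classifier or Bayes ranker, and no pairwise surrogate loss. It also improves both constants to $\sqrt{8/3}$, which we show to be optimal.

## 1. Introduction

In bipartite ranking, a scoring function is judged by how often it places a random positive instance above a random negative one. Such scores are often learned with a loss that sees one instance at a time. The main theorem of Kotłowski et al. (2011, Theorem 4.1) justifies this practice for the class-balanced exponential and logistic losses:

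$$
\mathrm{Reg}_{\rm rank}(c)\le \frac{3\sqrt2}{2}\sqrt{\mathrm{Reg}_{\exp}(c)},\qquad
\mathrm{Reg}_{\rm rank}(c)\le 2\sqrt{\mathrm{Reg}_{\log}(c)}. \tag{1}
$$

The original proof passes to a classification problem on pairs and applies a theorem of Bartlett et al. (2006). It then compares pairwise with univariate regret, separately for each loss. Further comparisons of this kind are due to Gao & Zhou (2015) and Mao et al. (2025).

The simplest earlier approach we know, and the closest to ours, is that of Agarwal (2014); see also Menon & Williamson (2016) and Bao & Takatsu (2024). It works with the conditional probability $\eta(x)=P(y=1\mid x)$ and has four steps:

1. The rank regret is expressed through $\eta$ by a formula of Clémençon et al. (2008).
2. This expression is bounded by the $L_1$ error of an estimate of $\eta$.
3. Jensen's inequality passes to the $L_2$ error.
4. The $L_2$ error is bounded using *strong properness* of the loss. This property is derived from Savage's representation of proper losses and the strong concavity of the conditional Bayes risk.

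For the balanced losses, Agarwal's theorem gives the constant $2\sqrt2$, so it does not contain (1). A variance computation in steps 2 and 3 would recover the constant $2$, but steps 1 and 4 would remain.

It is natural to ask whether $\eta$ is needed at all. To show that a classifier has large regret, it suffices to exhibit a *better* classifier, and the best one need not be known. We show that any better ranker supplies a direction in which to move the scores (Section 3). One step in this direction proves (1) for both losses at once (Section 4). An example shows that the resulting constant is optimal (Section 5).

Lowering a smooth loss by moving along a function correlated with the residual is the standard step of gradient boosting (Friedman, 2001). Błasiok et al. (2023) use it to bound calibration error. What is new here, to our knowledge, is the choice of direction, the resulting proof of (1), and the optimal constant. No cited result is used in our proofs.

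## 2. Setting and Problem Statement

Let $P$ be a distribution on $X\times\{-1,1\}$ with $p=P(y=1)\in(0,1)$. All functions are assumed measurable. A *classifier* is a function $c\colon X\to\mathbb R$. The loss $\ell$ is either $\ell_{\exp}(z)=e^{-z}$ or $\ell_{\log}(z)=\log(1+e^{-z})$.

The balanced loss gives an example the weight $w(y)=1/(2P(y))$. This amounts to replacing $P$ by the distribution $Q$ with $Q(y)=1/2$ and $Q(x\mid y)=P(x\mid y)$. Unless stated otherwise, $\mathbb E$ refers to independent examples drawn from $Q$. The balanced risk and regret are thus

$$
L_\ell(c)=\int w(y)\,\ell(yc(x))\,dP=\mathbb E[\ell(yc(x))],\qquad
\mathrm{Reg}_\ell(c)=L_\ell(c)-\inf_{\tilde c}L_\ell(\tilde c).
$$

The infimum lies in $[0,\ell(0)]$.

### 2.1. Ranking

A *ranker* is a function $r\colon X\times X\to\{-1,0,1\}$ with $r(x,x')=-r(x',x)$. With a tie counted as half an error, its risk is

$$
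L_{\rm rank}(r)=\tfrac12\,\mathbb E[\,1-r(x,x')\mid y=1,\ y'=-1\,]. \tag{2}
$$

This quantity is the same under $P$ and $Q$. A classifier induces the ranker $r_c(x,x')=\operatorname{sgn}(c(x)-c(x'))$, where $\operatorname{sgn}0=0$. We write

$$
L_{\rm rank}(c)=L_{\rm rank}(r_c),\qquad
\mathrm{Reg}_{\rm rank}(c)=L_{\rm rank}(c)-\inf_r L_{\rm rank}(r).
$$

### 2.2. Problem Statement

Fix a classifier $c$ and a competing ranker $r$, and let

$$
\Delta=L_{\rm rank}(c)-L_{\rm rank}(r).
$$

When $\Delta>0$, we want to construct a classifier whose risk is smaller than $L_\ell(c)$ by a constant multiple of $\Delta^2$.

## 3. A Direction of Improvement

We shall raise the score of an instance if $r$ places it higher than $c$ does, and lower it in the opposite case. Define

$$
d(x,x')=\tfrac12\big(r(x,x')-r_c(x,x')\big),\qquad h(x)=\mathbb E_{x'}[d(x,x')].
$$

Both functions take values in $[-1,1]$, and $d$ is antisymmetric.

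**Lemma 3.1.** *The function $h$ satisfies:*

*(a) $\mathbb E[y\,h(x)]=\Delta/2$;*

*(b) $\mathbb E[g(c(x))\,h(x)]\le0$ for every bounded nondecreasing $g$;*

*(c) $\mathbb E[h(x)^2]\le 1/3$.*

*Proof.* For any bounded $f$, exchanging the two examples gives

$$
\mathbb E[f(x,y)h(x)]=\mathbb E[f(x,y)d(x,x')]
=\mathbb E\Big[\frac{f(x,y)-f(x',y')}{2}\,d(x,x')\Big]. \tag{3}
$$

(a) Take $f=y$. Pairs with equal labels contribute nothing to the right-hand side. Each of the other two label patterns contributes $\frac14\mathbb E[d(x,x')\mid y=1,y'=-1]$, which is $\Delta/4$ by (2).

(b) Take $f=g(c(x))$. If $g(c(x))>g(c(x'))$, then $r_c(x,x')=1$ and hence $d(x,x')\le0$. Likewise, $g(c(x))<g(c(x'))$ forces $d(x,x')\ge0$. So the last integrand in (3) is never positive.

(c) For independent $x_1,x_2,x_3$, put $A=d(x_1,x_2)$, $B=d(x_2,x_3)$ and $C=d(x_3,x_1)$. These lie in $[-1,1]$, so

$$
0\le(1+A)(1+B)(1+C)+(1-A)(1-B)(1-C)=2(1+AB+BC+CA).
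$$

Given $x_2$, the variables $A$ and $B$ are independent with means $-h(x_2)$ and $h(x_2)$. Hence $\mathbb E[AB]=-\mathbb E[h^2]$, and the same holds for $BC$ and $CA$. Taking expectations gives $0\le1-3\,\mathbb E[h^2]$. □

The devices in this lemma are classical. The function $h$ is the projection of a pair kernel, as in Hoeffding (1948). Part (a) is the rank-sum form of the statistic of Mann & Whitney (1947), and (b) follows the usual proof of Chebyshev's association inequality. Part (c) is a version of the relation between score variance and circular triads in a tournament (Kendall & Babington Smith, 1940).

## 4. Margin-based Loss Functions

For $y=\pm1$ we have

$$
e^{-yz}=\cosh z-y\sinh z,\qquad
\log(1+e^{-yz})=\log\big(2\cosh\tfrac z2\big)-y\,\tfrac z2 .
$$

So each loss can be written as

$$
\ell(yz)=\varphi(s)-ys,\qquad s=\sigma(z), \tag{4}
$$

where $\sigma$ is an increasing bijection of $\mathbb R$:

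| loss | $\sigma(z)$ | $\varphi(s)$ | $\varphi'(s)$ | $\varphi''(s)$ |
|---|---|---|---|---|
| exponential | $\sinh z$ | $\sqrt{1+s^2}$ | $s/\sqrt{1+s^2}$ | $(1+s^2)^{-3/2}$ |
| logistic | $z/2$ | $\log(2\cosh s)$ | $\tanh s$ | $1-\tanh^2 s$ |

In both rows, $|\varphi'|\le1$ and $0\le\varphi''\le1$. The proof needs nothing else about the losses.

**Remark.** The form (4) is known as the canonical link parametrization (Reid & Williamson, 2010). The condition $\varphi''\le1$ is the convex dual of Agarwal's strong properness. Here it is read directly from the loss, without minimizing any risk.

### 4.1. Regret Bound

**Theorem 4.1.** *For the balanced exponential loss and the balanced logistic loss, every distribution $P$ and every classifier $c$ satisfy*

$$
\mathrm{Reg}_{\rm rank}(c)\le\sqrt{8/3}\;\sqrt{\mathrm{Reg}_\ell(c)}. \tag{5}
$$

*Since $\sqrt{8/3}<2<3\sqrt2/2$, both bounds in (1) follow.*

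*Proof.* We may assume $L_\ell(c)<\infty$. Take any ranker $r$ with $\Delta\ge0$, and let $h$ be as in Section 3. Put $s(x)=\sigma(c(x))$, and for $t\ge0$ define the classifier

$$
c_t(x)=\sigma^{-1}\big(s(x)+t\,h(x)\big).
$$

By (4) and Taylor's theorem with $\varphi''\le1$,

$$
\ell(yc_t(x))\le\ell(yc(x))-t\,y\,h(x)+t\,\varphi'(s(x))\,h(x)+\tfrac12t^2h(x)^2 .
$$

The function $g=\varphi'\circ\sigma$ is bounded and nondecreasing. The three parts of Lemma 3.1 therefore apply, in order, to the last three terms, and give

$$
L_\ell(c_t)\le L_\ell(c)-\frac{t\Delta}{2}+\frac{t^2}{6}.
$$

With $t=3\Delta/2$ we obtain

$$
\mathrm{Reg}_\ell(c)\ge L_\ell(c)-L_\ell(c_t)\ge\tfrac38\Delta^2 .
$$

The supremum of $\Delta$ over these rankers is $\mathrm{Reg}_{\rm rank}(c)$, which proves (5). □

This completes the proof of (1). The rest of the paper gives two supplements.

### 4.2. Balancing

Equal priors were used only in Lemma 3.1(a). If all expectations are taken under $P$, each mixed label pattern has probability $p(1-p)$ instead of $1/4$. The same proof then applies with $4p(1-p)\Delta$ in place of $\Delta$. For the regret $\mathrm{Reg}^{\rm u}_\ell$ of either unweighted loss, it yields

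$$
\mathrm{Reg}_{\rm rank}(c)\le\frac{1}{\sqrt6\;p(1-p)}\sqrt{\mathrm{Reg}^{\rm u}_\ell(c)} .
$$

The corresponding bounds of Agarwal (2014) have $\sqrt2$ in place of $\sqrt6$.

## 5. An Extremal Example

Part (c) of the lemma is an equality when $c$ has no ties and $r$ reverses its order. The Taylor bound is nearly an equality when the scores are close to zero. These observations suggest where to test (5).

**Theorem 5.1.** *For either loss, (5) is false with any constant smaller than $\sqrt{8/3}$.*

*Proof.* Let $x$ be uniform on $[-1,1]$ and let $P(y=1\mid x)=(1+\varepsilon x)/2$, with $0<\varepsilon\le1/2$. The priors are equal, so $Q=P$. Take

$$
c(x)=\sigma^{-1}(-\varepsilon^2x),\qquad r(x,x')=\operatorname{sgn}(x-x').
$$

Then $r_c=-r$, so $d=r$ and $h(x)=x$. Lemma 3.1(a) gives

$$
\mathrm{Reg}_{\rm rank}(c)\ge\Delta=2\,\mathbb E[yx]=2\varepsilon/3 .
$$

Since $\varphi'(0)=0$ and $\varphi''\le1$, equation (4) gives $L_\ell(c)\le\varphi(0)+\varepsilon^4/6+\varepsilon^3/3$.

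For $|u|<1$, let $m(u)=\min_s(\varphi(s)-us)$. Solving $\varphi'(s)=u$ gives

$$
m_{\exp}(u)=\sqrt{1-u^2},\qquad
m_{\log}(u)=\log2-\tfrac{1+u}2\log(1+u)-\tfrac{1-u}2\log(1-u).
$$

In both cases $m(u)=\varphi(0)-u^2/2+O(u^4)$. As $\mathbb E[y\mid x]=\varepsilon x$, every classifier has risk at least

$$
\mathbb E[m(\varepsilon x)]=\varphi(0)-\varepsilon^2/6+O(\varepsilon^4).
$$

Hence $\mathrm{Reg}_\ell(c)\le\varepsilon^2/6+O(\varepsilon^3)$. If (5) holds with a constant $K$, then

$$
\tfrac49\varepsilon^2\le K^2\big(\tfrac16\varepsilon^2+O(\varepsilon^3)\big).
$$

Letting $\varepsilon\to0$ gives $K^2\ge8/3$. □

## 6. Conclusions

The regret bounds of Kotłowski et al. (2011) hold because a better ranking is a descent direction for the univariate loss. The difference between the two rankings has positive correlation with the label, nonpositive correlation with the current prediction, and second moment at most $1/3$. These three facts control the three terms of one Taylor bound. They give both inequalities, for all distributions and with ties allowed, with the best possible constant.
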